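# Optimal Orders of Under-Approximating Reachable Tubes by Unions of Convex Sets for a Class of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachable tubes of linear systems are commonly under-approximated by unions of $N$ convex sets, with Hausdorff error $O(1/N)$. This note determines how far that order can be improved. We consider linear time-invariant (LTI) systems on a compact time interval, with compact, convex, semialgebraic initial and input sets, where the initial set is full-dimensional. In dimensions two and three, the error $O(N^{-2+\eta})$ is attainable for every $\eta>0$, and the exponent 2 cannot be exceeded in general. In every dimension $n\ge4$, we construct a system with parallelotopic data for which every union of $N$ convex sets has error $\Omega(1/N)$. This obstruction affects only a small part of the boundary: $O(1/\sqrt{\varepsilon(\varepsilon+\delta)})$ convex subsets suffice to come within $\varepsilon$ of all boundary points outside a set of area $\delta$, and this bound is optimal in the worst case for $n\ge4$. In every dimension, $N$ convex subsets can be chosen to miss only $O(N^{-2}\log^3N)$ of the volume, whereas $\Omega(N^{-2}\log N)$ is unavoidable in our example. The bounds count convex pieces, not their description sizes, and the constants depend on the system.

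## I. Introduction

An under-approximation of a reachable tube certifies that each of its states is attained at some time, which makes it useful in falsification and control synthesis. Tubes are generally non-convex, even for linear systems. They are therefore represented by finite unions of convex sets, so that an intersection test with a convex target becomes one convex problem per piece. The number of pieces needed for a given accuracy is a basic measure of the cost of this representation.

Serry and Liu [1] under-approximate tubes of LTI systems with full-dimensional initial and input sets, using only truncated Taylor expansions of the matrix exponential. With $N$ time steps, they obtain $N+1$ convex pieces and Hausdorff error $O(1/N)$. They also use volume to compare under-approximations of reachable sets. Their method is related to the set-propagation scheme in [2], and each of its pieces lies in a single reachable set. First-order bounds also arise for the over-approximations in [3] and in the error estimates underlying the inner and outer approximations in [4]. The method in [5] minimizes the number of convex pieces obtained by clustering in time, with errors measured in prescribed directions. These works do not determine what can be achieved with arbitrary convex pieces.

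Second-order approximations are known for the reachable set at a fixed time [6] and, under smoothness assumptions, for convex hulls of reachable sets [7]. The approximated sets in those results are convex. The lower bounds in [8] concern random samples, and so do not apply to unions of general convex sets. Closest to our lower bounds is Chazelle's argument that a convex set trapped near a saddle surface is small [9]. Related tools and results include the midpoint lemma of [10] and optimal triangulations of saddle surfaces [11]. Our example adapts the ideas of [9], [10]. The additional difficulty is to trap the pieces inside a tube whose initial and input sets are both full-dimensional.

In this work, we show that, for convex semialgebraic data with a full-dimensional initial set, the first order of [1] is optimal in the worst case exactly when $n\ge4$. Almost second order is attainable in the Hausdorff distance when $n\le3$, and in volume for every $n$. For $n\ge4$, we also determine the worst-case number of pieces, up to constants, when part of the boundary may be disregarded. The upper bounds rest on convex subsets of the tube obtained by evaluating the support function at a time that depends on the direction.

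## II. Preliminaries

We use the Euclidean norm $\|\cdot\|$, with closed unit ball $\mathbf B$ and Hausdorff distance $\mathfrak d$. The $(n-1)$-dimensional Hausdorff measure is denoted by $\mathcal H^{n-1}$, and $e_1,\dots,e_n$ are the coordinate vectors. For a compact interval $J$, $\operatorname{clip}_J(s)$ is the point of $J$ nearest to $s$. The support function of a compact convex set $K$ is $h_K(\xi)=\max_{x\in K}\langle\xi,x\rangle$. If $0\in K$, its polar and its gauge are
$$K^\circ=\{\xi\mid h_K(\xi)\le1\},\qquad \gamma_K(x)=\inf\{s>0\mid x\in sK\}.$$
If $\rho\mathbf B\subseteq K$, then $\gamma_K$ is $(1/\rho)$-Lipschitz and $K^\circ\subseteq\rho^{-1}\mathbf B$.

The following estimate is familiar from the Yomdin–Gromov parametrization method [12]. It holds because the derivative lies between the left and right difference quotients.

**Lemma 1.** *Let $\psi$ be differentiable and convex or concave on $[u-s,u+s]$, with $|\psi|\le M$. Then $|\psi'(u)|\le2M/s$.*

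*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [13]. This class contains the semialgebraic and globally subanalytic sets and functions, as well as the logarithm. It is closed under first-order constructions, including minimization and differentiation. We need the following standard consequences of cell decomposition [14, Sec. 4].

**Lemma 2.**

*(a) Finitely many definable functions on a box are $C^3$ outside a closed definable null set $Z$ containing the boundary of the box. The set $Z$ can be chosen so that finitely many further definable functions have locally constant sign ($-$, $0$, or $+$) outside $Z$.*

*(b) A definable subset of $\mathbb R$ is a finite union of points and intervals. The domain of a definable function of one variable splits into finitely many points and open intervals on which the function is $C^2$, monotone, and convex or concave.*

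*(c) A definable null subset of $\mathbb R^2$ is a finite union of subsets of vertical lines and graphs of definable functions on intervals.*

*If the data range over a definable family, then the sets in (a) and the functions in (c) can be taken from fixed definable families, and the numbers of parts in (b) and (c) are uniformly bounded.*

## III. System Description and Problem Formulation

Consider the system
$$\dot x(t)=Ax(t)+u(t),\qquad x(0)\in X_0,\quad u(t)\in U,\quad t\in[0,T],\tag{1}$$
in $\mathbb R^n$, where $n\ge2$, $0<T<\infty$, and the inputs are measurable. We assume that:

1. $X_0$ and $U$ are non-empty, compact, convex, and semialgebraic.
2. $X_0$ has non-empty interior.

These assumptions cover the setting of [1] whenever the unit balls used there are semialgebraic, as they are for zonotopes and ellipsoids. The set $U$ need not be full-dimensional.

Let $\mathcal R(t)$ be the reachable set at time $t$. It is compact and convex, with
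$$h_{\mathcal R(t)}(\xi)=h_{X_0}(\mathrm e^{tA^\top}\xi)+\int_0^th_U(\mathrm e^{sA^\top}\xi)\,\mathrm ds.\tag{2}$$
Write $\mathcal R(I)=\bigcup_{t\in I}\mathcal R(t)$, and let $\mathcal T=\mathcal R([0,T])$ be the tube. Fix $V>0$ such that $\|Ax+u\|\le V$ on $\mathcal T\times U$. Then
$$\mathfrak d(\mathcal R(s),\mathcal R(t))\le V|s-t|.\tag{3}$$

**Lemma 3.** *The set $\{(t,x)\mid t\in[0,T],\ x\in\mathcal R(t)\}$ is definable.*

*Proof.* Suppose that $f(y,s)$ is globally subanalytic and integrable in $s$ for every $y$. Then $\int f(y,s)\,\mathrm ds$ is a polynomial in globally subanalytic functions and logarithms of positive such functions [15], [16, Theorem 1.3]. This applies to the integrand of (2), extended by zero outside $[0,t]$, with $y=(t,\xi)$. Hence (2) is definable. Finally, $x\in\mathcal R(t)$ if and only if $\langle\xi,x\rangle\le h_{\mathcal R(t)}(\xi)$ for all $\xi$. ∎

An *$N$-piece under-approximation* is a union $S$ of at most $N$ compact convex subsets of $\mathcal T$. We measure its error by $\mathfrak d(S,\mathcal T)$, by $\operatorname{vol}(\mathcal T\setminus S)$, and by
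$$\mathfrak b(S,\varepsilon)=\mathcal H^{n-1}\{x\in\partial\mathcal T\mid\operatorname{dist}(x,S)>\varepsilon\}.$$
The last quantity is the area of the boundary on which the tolerance $\varepsilon$ is not met. Our aim is to find the best dependence of these errors on $N$. The constants $C$, and those in $O(\cdot)$, may depend on the system and may change from line to line.

## IV. Proposed Method

### A. Reduction to short time intervals

Each $\mathcal R(t)$ contains a translate of $\mathrm e^{tA}X_0$, and hence a ball of some radius $2\rho>0$ independent of $t$. Divide $[0,T]$ into a fixed number of compact intervals of length at most $\rho/V$. We treat each such interval $I=[t_-,t_+]$ separately.

Choose $o$ with $o+2\rho\mathbf B\subseteq\mathcal R(t_-)$. Comparing support functions in (3) gives $o+\rho\mathbf B\subseteq\mathcal R(t)$ for $t\in I$. Moving the origin to $o$ preserves the form of (1), with $U+Ao$ in place of $U$. We may therefore assume that, for some $\bar\rho$,
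$$\rho\mathbf B\subseteq\mathcal R(t)\subseteq\bar\rho\mathbf B,\qquad t\in I.$$
Put $\gamma(t,x)=\gamma_{\mathcal R(t)}(x)$. Since $\mathcal R(s)\subseteq(1+V|s-t|/\rho)\mathcal R(t)$, we have
$$|\gamma(s,x)-\gamma(t,x)|\le V\rho^{-2}\|x\|\,|s-t|.\tag{4}$$
Define
$$G(x)=\min_{t\in I}\gamma(t,x),\qquad \tau(x)=\min\{t\in I\mid\gamma(t,x)=G(x)\}.$$
Both functions are definable, and they are positively homogeneous of degrees one and zero, respectively. The function $G$ is $(1/\rho)$-Lipschitz, and $\mathcal R(I)=\{G\le1\}$.

Let $\Sigma$ be the boundary of $[-1,1]^n$. On $\Sigma$, we have $1/\bar\rho\le G\le\sqrt n/\rho$. Thus $x\mapsto x/G(x)$ is a Lipschitz map of $\Sigma$ onto $\partial\mathcal R(I)$.

For a finite family of compact convex subsets $K$ of $\mathcal R(I)$ containing the origin, define
$$\operatorname{gap}(x)=\min_K\gamma_K(x)-G(x)\ge0.$$
Let $S$ be the union of the family. For $x\in\Sigma$, the set $S$ contains $sx$ whenever $0\le s\le1/(G(x)+\operatorname{gap}(x))$. Consequently,
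$$\operatorname{dist}(sx,S)\le C\operatorname{gap}(x),\qquad 0\le s\le1/G(x),\tag{5}$$
and integration along rays gives
$$\operatorname{vol}(\mathcal R(I)\setminus S)\le C\int_\Sigma\operatorname{gap}\,\mathrm d\mathcal H^{n-1}.\tag{6}$$

### B. Direction-dependent sampling times

The set $\mathcal R(t)$ is the intersection of the half-spaces $\langle\xi,x\rangle\le1$ with $\xi\in\mathcal R(t)^\circ$. We allow these half-spaces to be taken from different times.

**Definition 1.** For a continuous function $\theta\colon\mathbb R^n\to I$, let
$$\Xi_\theta=\{\xi\mid\xi\in\mathcal R(\theta(\xi))^\circ\},\qquad P_\theta=\{x\mid\langle\xi,x\rangle\le1\text{ for all }\xi\in\Xi_\theta\}.$$

**Lemma 4.** *The set $P_\theta$ is compact and convex, and $\rho\mathbf B\subseteq P_\theta\subseteq\mathcal R(I)$.*

*Proof.* The set is closed and convex. It contains $\rho\mathbf B$ because $\Xi_\theta\subseteq\rho^{-1}\mathbf B$.

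Let $x\notin\mathcal R(I)$, and let $p(t)$ be the point of $\mathcal R(t)$ nearest to $x$. This point depends continuously on $t$. The vector $\ell(t)=x-p(t)$ satisfies
$$\langle\ell(t),x\rangle>\langle\ell(t),p(t)\rangle=h_{\mathcal R(t)}(\ell(t))>0.$$
Hence $\xi(t)=\ell(t)/\langle\ell(t),p(t)\rangle$ is continuous, belongs to $\mathcal R(t)^\circ$, and satisfies $\langle\xi(t),x\rangle>1$. The continuous map $t\mapsto\theta(\xi(t))$ of $I$ into itself has a fixed point $t^*$. Then $\xi(t^*)\in\Xi_\theta$, so $x\notin P_\theta$. ∎

### C. A quadratic error estimate

Sampling at a time that differs from $\tau(x)$ by $d$ can produce a gap of order $|d|$. The next lemma shows that a clipped affine function $\theta$ can reduce this to order $d^2$.

**Lemma 5.** *Let $x,e\in\mathbb R^n$, $q\in\mathbb R$, and $r,\beta,M>0$. Assume that $u\mapsto\tau(x+ue)$ is continuous on $[-r,r]$ and that, on this interval,*
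$$u\,\bigl(\tau(x+ue)-\tau(x)\bigr)\ge\beta u^2,\qquad G(x+ue)\le G(x)+qu+Mu^2.\tag{7}$$
*Let $J\subseteq I$ be a compact interval containing $\tau(x)$. For $c\in\mathbb R$ and $0<\sigma\le\beta/(2M)$, put*
$$\theta(\xi)=\operatorname{clip}_J(c+\sigma\langle\xi,e\rangle),\qquad d=c+\sigma q-\tau(x).$$
*If $|\theta(\xi)-\tau(x)|\le\beta r$ whenever $\|\xi\|\le2/\rho$, then*
$$\gamma_{P_\theta}(x)\le G(x)+\frac{d^2}{2\sigma\beta}.$$

*Proof.* We have $\gamma_{P_\theta}(x)=\sup_{\xi\in\Xi_\theta}\langle\xi,x\rangle$. Fix $\xi\in\Xi_\theta$, and put $s=\theta(\xi)-\tau(x)$. Since $|s|\le\beta r$, the intermediate value theorem gives $u\in[-r,r]$ with $\tau(x+ue)=\theta(\xi)$. Therefore $us\ge\beta u^2$, and
$$\langle\xi,x+ue\rangle\le\gamma(\theta(\xi),x+ue)=G(x+ue).\tag{8}$$
Without clipping, $s$ would equal $s'=d+\sigma(\langle\xi,e\rangle-q)$. As $\tau(x)\in J$, the number $s$ lies between $0$ and $s'$. Thus $us'\ge us\ge\beta u^2$. By (7) and (8),
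$$\langle\xi,x\rangle-G(x)\le-\frac{u(s'-d)}{\sigma}+Mu^2\le-\frac{\beta u^2}{2\sigma}+\frac{ud}{\sigma}\le\frac{d^2}{2\sigma\beta}.\qquad∎$$

### D. Choosing the direction

Lemma 5 requires a direction in which $\tau$ increases at a definite rate. Time invariance supplies one, by a variant of the usual dynamic programming argument for minimum time functions. Set
$$\beta_0=\frac{\rho}{2n^{3/2}V}.$$

**Lemma 6.** *Let $x$ lie in the relative interior of a facet $F$ of $[-1,1]^n$. Assume that $\tau|_F$ is differentiable at $x$ and that $G(x)<\min\{\gamma(t_-,x),\gamma(t_+,x)\}$. Then $\partial_e\tau(x)\ge\beta_0$ for some $e\in\{\pm e_1,\dots,\pm e_n\}$ parallel to $F$.*

*Proof.* Let $\bar x=x/G(x)$ and $t_0=\tau(x)$, so that $t_-<t_0<t_+$. By homogeneity, $\tau$ is differentiable at $x$ and at $\bar x$. Choose a trajectory $y$ of (1) with $y(t_0)=\bar x$. Since $\gamma(t_+,\bar x)>1$, there is $\Delta\in(0,t_0-t_-)$ such that
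$$y(s)\notin\mathcal R(t')\qquad\text{for }s\in[t_0-\Delta,t_0],\quad t'\in[t_+-\Delta,t_+].$$

Fix $s\in[t_0-\Delta,t_0)$, and suppose that $G(y(s))<1$. Then $y(s)$ is interior to $\mathcal R(t')$ for some $t'\in[t_-,t_+-\Delta)$. Applying the input that $y$ uses on $[s,t_0]$ defines an affine bijection of $\mathbb R^n$. It maps $y(s)$ to $\bar x$ and, by time invariance, maps $\mathcal R(t')$ into $\mathcal R(t'+t_0-s)$. Since $t'+t_0-s\in I$, we obtain $G(\bar x)<1$, a contradiction.

Thus $G(y(s))\ge1\ge\gamma(s,y(s))$, which implies $\tau(y(s))\le s$. Hence
$$\tau(\bar x)-\tau(y(s))\ge t_0-s\ge\|\bar x-y(s)\|/V.$$
In particular, $y(s)\ne\bar x$. Letting $s\to t_0$ gives $\|\nabla\tau(\bar x)\|\ge1/V$, and so $\|\nabla\tau(x)\|\ge\rho/(\sqrt nV)$.

Homogeneity also gives $\langle\nabla\tau(x),x\rangle=0$. The partial derivative normal to $F$ is therefore bounded in absolute value by the sum of the absolute values of the others. One of the latter must be at least $\|\nabla\tau(x)\|/(2n)\ge\beta_0$. ∎

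### E. Under-approximations of reachable tubes

We can now state the method. Its parameters are determined by $\rho$ and $V$, and the functions $G$ and $\tau$ enter only its analysis.

**Theorem 1.** *Given $m\in\mathbb N$ and $\delta\in[1/m,1]$, put $\sigma=\beta_0\rho\delta/12$ and $h=\beta_0/(4m)$. Let $\mathcal F(m,\delta)$ consist of:*

- *the sets $\mathcal R(t)$ at $m+1$ equally spaced times of $I$, including its endpoints;*
- *the sets $P_\theta$ with $\theta(\xi)=\operatorname{clip}_I(c+\sigma\langle\xi,e\rangle)$, where $e\in\{\pm e_1,\dots,\pm e_n\}$, $c\in h\mathbb Z$, and $\operatorname{dist}(c,I)\le h+\sigma/\rho$.*

*Then $\mathcal F(m,\delta)$ consists of $O(m)$ compact convex subsets of $\mathcal R(I)$. Its gap is at most $C/m$ on $\Sigma$, and at most $C/(\delta m^2)$ outside a subset of $\Sigma$ of measure at most $C\delta$. The constants do not depend on $m$ or $\delta$.*

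*Proof.* The count is immediate, the inclusion follows from Lemma 4, and the first gap bound follows from (4).

Fix a facet $F$, and let $j$ range over the coordinates parallel to it. By Lemma 2(a), there is a closed definable null set $Z\subseteq F$, containing the relative boundary of $F$, with the following properties. Outside $Z$, the restrictions of $G$ and $\tau$ are $C^3$, and the functions $\partial_j^3G$ and $|\partial_j\tau|-\beta_0$ have locally constant signs.

By Fubini's theorem and Lemma 2(b), almost every line through $F$ parallel to $e_j$ meets $Z$ in a uniformly bounded number of points. Therefore
$$E=\{x\in F\mid x+[-\delta,\delta]e_j\text{ meets }Z\text{ for some }j\}$$
has measure at most $C\delta$.

Let $x\in F\setminus E$. If the minimum defining $G(x)$ is attained at an endpoint of $I$, the gap is zero. Otherwise, take $e$ from Lemma 6. The segment $x+[-\delta,\delta]e$ avoids $Z$, so $\partial_e\tau\ge\beta_0$ along it.

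Let $g(u)=G(x+ue)$. On $[-\delta,\delta]$, the function $g'$ is convex or concave and is bounded by $1/\rho$. Lemma 1 gives $|g''(u)|\le4/(\rho\delta)$ for $|u|\le\delta/2$. Thus (7) holds with
$$r=\delta/2,\qquad\beta=\beta_0,\qquad q=g'(0),\qquad M=2/(\rho\delta),$$
and $\sigma\le\beta/(2M)$.

Since $|q|\le1/\rho$, one of the allowed values of $c$ gives $|d|\le h$. For this value and $\|\xi\|\le2/\rho$,
$$|\theta(\xi)-\tau(x)|\le h+3\sigma/\rho\le\beta_0\delta/2=\beta r.$$
Lemma 5, with $J=I$, now yields
$$\operatorname{gap}(x)\le\frac{h^2}{2\sigma\beta_0}=\frac{3}{8\rho\delta m^2}.\qquad∎$$

## V. Implementation Using Zonotopes

A central concern of [1] is that reachable sets and matrix exponentials are not available exactly. The construction above tolerates such errors.

**Lemma 7.** *Let $\omega\in[0,1]$, and let $K(t)$, $t\in I$, be compact convex sets with*
$$(1+\omega)^{-1}\mathcal R(t)\subseteq K(t)\subseteq\mathcal R(t).$$
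*If $\mathcal F(m,\delta)$ is built from $K(t)$ instead of $\mathcal R(t)$, then Theorem 1 remains valid with $O(\omega)$ added to both gap bounds.*

*Proof.* The set $\Xi_\theta$ becomes larger, so the new piece lies in the original $P_\theta$. Each $\xi$ in the new set belongs to $(1+\omega)\mathcal R(\theta(\xi))^\circ$, and hence $\|\xi\|\le2/\rho$. The proof of Lemma 5 applies with the right-hand side of (8) multiplied by $1+\omega$. This adds $O(\omega)$, because the points used in Theorem 1 lie in $\Sigma$. Finally, $\gamma_{K(t)}\le(1+\omega)\gamma(t,\cdot)$. ∎

Suppose that $X_0$ and $U$ are full-dimensional zonotopes. For all sufficiently large $k$, the method of [1] produces zonotopes $\Lambda_i\subseteq\mathcal R(iT/k)$ with Hausdorff errors $O(1/k)$, uniformly in $i$. By (3), there is $\omega_0=O(1/k)$ such that, in the coordinates centered at $o$,
$$(1-\omega_0)\mathcal R(t)\subseteq\Lambda_{\lfloor kt/T\rfloor}\subseteq(1+\omega_0)\mathcal R(t),\qquad t\in I.$$
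Lemma 7 therefore applies to $K(t)=(1+\omega_0)^{-1}\Lambda_{\lfloor kt/T\rfloor}$, with $\omega=O(1/k)$. Taking $k$ of order $m^2$ preserves both bounds of Theorem 1.

With this choice, $\Xi_\theta$ is a finite union of intersections of polytopes with slabs or half-spaces. The resulting pieces are thus polytopes, constructed without exact matrix exponentials. They need not be zonotopes, and we claim no improvement in their total description size.

## VI. Convergence

The first result of this section holds in every dimension. The second shows that no exceptional part of the boundary is needed in dimensions two and three.

**Theorem 2.** *Under the assumptions of Section III, there is a constant $C$ with the following properties.*

*(a) For all $\varepsilon\in(0,1]$ and $\delta\in[0,1]$, there is an $N$-piece under-approximation $S$ with*
$$N\le\frac{C}{\sqrt{\varepsilon(\varepsilon+\delta)}},\qquad\mathfrak b(S,\varepsilon)\le\delta,\qquad\mathfrak d(S,\mathcal T)\le\sqrt{\varepsilon(\varepsilon+\delta)}.$$

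*(b) For every $N\ge2$, there is an $N$-piece under-approximation $S$ with*
$$\operatorname{vol}(\mathcal T\setminus S)\le CN^{-2}\log^3N.$$

**Theorem 3.** *Under the assumptions of Section III, let $n\in\{2,3\}$ and $\eta>0$. There is a constant $C_\eta$ such that, for every $N$, some $N$-piece under-approximation $S$ satisfies*
$$\mathfrak d(S,\mathcal T)\le C_\eta N^{-2+\eta}.$$
*For $n=2$, this also holds with $\eta=0$.*

*Proof of Theorem 2.* (a) Let $S$ be the union of the families $\mathcal F(m,\delta')$ over all the intervals $I$. Every point of $\partial\mathcal T$ lies on some $\partial\mathcal R(I)$. Theorem 1, estimate (5), and the Lipschitz continuity of $x\mapsto x/G(x)$ give a constant $C_1\ge1$ such that
$$\mathfrak d(S,\mathcal T)\le C_1/m,\qquad\mathfrak b\bigl(S,C_1/(\delta'm^2)\bigr)\le C_1\delta'.$$
If $\delta\le\varepsilon$, take $m=\lceil C_1/\varepsilon\rceil$ and $\delta'=1$, and use the first estimate. If $\delta>\varepsilon$, take $m=\lceil C_1/\sqrt{\varepsilon\delta}\rceil$ and $\delta'=\delta/C_1$, which belongs to $[1/m,1]$. In both cases, $S$ has $O(m)$ pieces and the claim follows.

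(b) Let $m=2^k$. On each interval, combine the families $\mathcal F(m,2^{-j})$, $0\le j\le k$. Denote their exceptional sets by $E_j$, and put $E_{-1}=\Sigma$.

On $E_{j-1}\setminus E_j$, which has measure $O(2^{-j})$, the gap is $O(2^j/m^2)$. On $E_k$, which has measure $O(1/m)$, it is $O(1/m)$. These sets cover $\Sigma$. By (6), the missing volume is $O((k+1)4^{-k})$, and the number of pieces is $O((k+1)2^k)$. Choosing $2^k$ of order $N/\log N$ proves the claim for large $N$. The remaining values are covered by increasing $C$. ∎

To prove Theorem 3, we subdivide the exceptional set into thin parallelograms, rescale them, and repeat the construction. This requires three technical lemmas, whose proofs are in the Appendix.

**Lemma 8.** *Let $\psi$ belong to a fixed definable family of uniformly bounded functions on compact intervals of length at most 2. Suppose that $\psi$ is $\Lambda$-Lipschitz, with $\Lambda\ge2$, and let $\mu\in(0,1]$. Its domain can be cut into $O(\mu^{-1/2}\log\Lambda)$ intervals such that, on each of them and on each of their subintervals, $\psi$ is within $\mu$ of its chord.*

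For the next two lemmas, let $n=3$. Identify the plane of a facet $F$ with $\mathbb R^2$, so that $F=[-1,1]^2$. Put $C_0=1+2/\rho$.

**Definition 2.** A *needle* of length $L>0$ and half-width $\lambda>0$ is a parallelogram
$$Q=\{(x_1,x_2)\mid x_1\in[a,a+L],\ |x_2-l(x_1)|\le\lambda\},$$
where $l$ is affine, for which some affine function $\alpha$ satisfies
$$|G(x_1,x_2)-\alpha(x_1)|\le C_0\lambda\quad\text{on }Q.$$
The needle is *terminal* at accuracy $\varepsilon$ if $\min\{L,\lambda\}\le\varepsilon$.

The facet $F$ is a needle, with $\lambda=1$ and $\alpha=0$. Fix $\eta\in(0,1)$ and $D>0$, and put $\kappa=\varepsilon^\eta$. In Lemmas 9 and 10, $\varepsilon$ is sufficiently small, the constants may depend on $\eta$ and $D$, and a *piece* is a compact convex subset of $\mathcal R(I)$ containing the origin.

**Lemma 9.** *Let $Q$ be a non-terminal needle of half-width $\lambda$ and diameter at most $D$. There are finitely many needles $Q_i$, of half-widths $\lambda_i\ge\kappa\lambda$, such that*
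$$\operatorname{area}Q_i\le9\kappa\operatorname{area}Q,\qquad\operatorname{diam}Q_i\le4\operatorname{diam}Q,\qquad\sum_i\sqrt{\lambda_i}\le C\log^2(1/\varepsilon)\sqrt\lambda.$$
*Moreover, some family of $O(\kappa^{-6}\sqrt{\lambda/\varepsilon})$ pieces has gap $O(\varepsilon)$ on $(Q\cap F)\setminus\bigcup_iQ_i$.*

**Lemma 10.** *Let $Q$ be a terminal needle of half-width $\lambda\ge\kappa\varepsilon$ and diameter at most $D$. Some family of $O(\kappa^{-1}\sqrt{\lambda/\varepsilon})$ pieces has gap $O(\varepsilon)$ on $Q$.*

We also use the following observation. Let $Y$ be a compact convex subset of the hyperplane of a facet, and let $\ell$ be an affine function on that hyperplane with $\ell\ge G$ on $Y$. Then
$$\{sx\mid x\in Y,\ s\ge0,\ s\ell(x)\le1\}\tag{9}$$
is the intersection of a convex cone and a half-space. It is a compact convex subset of $\mathcal R(I)$, and its gauge equals $\ell$ on $Y$.

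*Proof of Theorem 3.* For $n=2$, apply Lemma 8 to $G$ on each side of the square, with $\mu=\varepsilon$. Raise each chord by $\varepsilon$ and use (9). This gives $O(\varepsilon^{-1/2})$ pieces with gap at most $2\varepsilon$, and (5) proves the claim.

Let $n=3$ and $D=3\cdot4^{5/\eta+1}$. Starting from $F$, apply Lemma 9 repeatedly to all non-terminal needles. Assume that $\varepsilon\le1/4$ and $\kappa\le1/81$.

A needle of generation $k$ has area at most $4(9\kappa)^k\le4\varepsilon^{\eta k/2}$. A non-terminal needle has area greater than $2\varepsilon^2$, so its generation satisfies $k<5/\eta$. The process therefore stops, and by induction all its needles have diameter at most $D$. Their half-widths are at least $\kappa\varepsilon$, because only non-terminal needles are subdivided.

Summing over all generations gives
$$\sum_Q\sqrt{\lambda_Q}\le\bigl(C\log^2(1/\varepsilon)\bigr)^{5/\eta+2}.$$
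Lemmas 9 and 10 thus give gap $O(\varepsilon)$ on all of $F$ with
$$O\Bigl(\kappa^{-6}\varepsilon^{-1/2}\sum_Q\sqrt{\lambda_Q}\Bigr)=O(\varepsilon^{-1/2-7\eta})$$
pieces. Combining all facets and time intervals and using (5), we obtain error $O(N^{-2/(1+14\eta)})$ with $N$ pieces. Since $\eta$ is arbitrary, the theorem follows. ∎

## VII. Examples and Lower Bounds

### A. 4-D system on which first order is optimal

Let $T=1$, and consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2+u_3,\qquad\dot x_4=-x_2+u_4,\tag{10}$$
with $X_0=[0,1]\times[-1,0]^3$ and
$$U=\{u\mid1\le u_1\le2,\ \ 0\le u_2\le1,\ \ 0\le u_3\le1,\ \ 0\le u_4+3u_2\le1\}.$$
For $n>4$, append the equations $\dot x_i=u_i$, with $x_i(0),u_i\in[0,1]$. Both sets are full-dimensional parallelotopes, so the system also belongs to the class considered in [1].

**Theorem 4.** *For this system, in every dimension $n\ge4$, the following hold.*

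*(a) Every bounded union $S$ of $N$ non-empty convex sets, whether or not it is contained in $\mathcal T$, satisfies*
$$\mathfrak d(S,\mathcal T)\ge\frac1{192N}.$$

*(b) Let $0<\varepsilon\le1/3$ and $0\le\delta\le1/3$. If an $N$-piece under-approximation $S$ satisfies $\mathfrak b(S,\varepsilon)\le\delta$, then*
$$N\ge\frac1{215\sqrt{\varepsilon(\varepsilon+\delta)}}.$$

*(c) Every $N$-piece under-approximation $S$ satisfies*
$$\operatorname{vol}(\mathcal T\setminus S)\ge\frac{\log_2(48N)}{(96N)^2}.$$

*(d) If $S\subseteq\mathcal R(t_1)\cup\dots\cup\mathcal R(t_N)$, then $\operatorname{vol}(\mathcal T\setminus S)\ge1/(16N)$.*

The proof uses two boundary faces of the tube that meet and are twisted in opposite directions. Define
$$a(x)=x_1(1+x_2)-x_3,\qquad b(x)=x_1(1-x_2)-x_4.$$
Both functions are non-negative on $X_0$. Every trajectory stays in the convex region $\{0\le x_1\le3,\ |x_2|\le1\}$, and satisfies
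$$\dot a=(u_1-1)(1+x_2)+x_1u_2+1-u_3\ge0,$$
$$\dot b=(u_1-1)(1-x_2)+1-u_4-x_1u_2\ge0.$$
Thus $a,b\ge0$ on $\mathcal T$. Both functions are 4-Lipschitz on that region.

Conversely, the constant input $(1,0,1,1,0,\dots,0)$ shows that $\mathcal T$ contains
$$\Psi(t,p,y,z,w)=\bigl(t,\ p,\ t(1+p)-y,\ t(1-p)-z,\ w\bigr)$$
for $t,y,z\in[0,1]$, $p\in[-1,0]$, and $w\in[0,1]^{n-4}$. The map $\Psi$ is injective and preserves volume, and $a\circ\Psi=y$, $b\circ\Psi=z$. Let $\Pi(\alpha,\beta)$ be the part of this parameter box where $y\le\alpha$ and $z\le\beta$.

**Lemma 11.** *Let $0\le\alpha\le\beta\le1$ and $\varepsilon\ge0$, with $\alpha+\varepsilon>0$. If $K\subseteq\mathcal T+\varepsilon\mathbf B$ is compact and convex, then the projection $E$ of $\Pi(\alpha,\beta)\cap\Psi^{-1}(K)$ onto the $(t,p)$-plane satisfies*
$$\operatorname{area}E\le24\sqrt{(\alpha+4\varepsilon)(\beta+4\varepsilon)}.$$

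*Proof.* Take $x,x'\in K\cap\Psi(\Pi(\alpha,\beta))$, and let $\Delta t,\Delta p$ be the differences of their first two coordinates. At their midpoint $\bar x$,
$$a(\bar x)=\frac{a(x)+a(x')}2-\frac{\Delta t\,\Delta p}4,\qquad b(\bar x)=\frac{b(x)+b(x')}2+\frac{\Delta t\,\Delta p}4.$$
Both values are at least $-4\varepsilon$, because $\bar x\in K$. With $\alpha'=4(\alpha+4\varepsilon)$ and $\beta'=4(\beta+4\varepsilon)$, any two points of $E$ therefore satisfy
$$-\beta'\le\Delta t\,\Delta p\le\alpha'\le\beta'.\tag{11}$$

Let $L$ be the extent of the compact set $E$ in the $t$-direction. We may assume that $L>0$. Choose a leftmost and a rightmost point. Every point of $E$ has $|\Delta t|\ge L/2$ relative to one of them, and hence $|\Delta p|\le2\beta'/L$. Thus $E$ is covered by two rectangles with sides $L/2$ and $4\beta'/L$.

A map $(t,p)\mapsto(st,p/s)$ preserves both area and (11). For suitable $s$, it turns the rectangles into squares of side $\sqrt{2\beta'}$. In each square, $p-t$ ranges over an interval of length $2\sqrt{2\beta'}$. On each line $p-t=\text{const}$, (11) gives $|\Delta t|\le\sqrt{\alpha'}$. By Fubini's theorem,
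$$\operatorname{area}E\le4\sqrt{2\alpha'\beta'}\le6\sqrt{\alpha'\beta'}.\qquad∎$$

*Proof of Theorem 4.* In (a)–(c), let $K_1,\dots,K_N$ be the pieces. Taking closures if necessary, we may assume that they are compact.

(a) Let $\varepsilon>\mathfrak d(S,\mathcal T)$. The sets $K_i+\varepsilon\mathbf B$ cover $\mathcal T$ and lie in $\mathcal T+2\varepsilon\mathbf B$. Lemma 11, with $\alpha=\beta=0$ and tolerance $2\varepsilon$, gives $1\le192N\varepsilon$.

(b) Put $\beta=\varepsilon+2\delta\le1$. The patch $\Psi(\Pi(0,\beta))$ lies on $\partial\mathcal T$, since increasing $x_3$ there makes $a$ negative. Deleting the coordinate $x_3$ is a 1-Lipschitz map, and its composition with $\Psi|_{y=0}$ preserves $(n-1)$-dimensional measure. Hence the parameters of patch points farther than $\varepsilon$ from $S$ have measure at most $\delta\le\beta/2$.

The remaining parameters have measure at least $\beta/2$, and their images are covered by the sets $K_i+\varepsilon\mathbf B$. Lemma 11 gives
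$$\beta/2\le24N\beta\sqrt{4\varepsilon(5\varepsilon+2\delta)}.$$
The claim follows because $96\sqrt5<215$.

(c) For each integer $j\ge0$ with $2^j\le48N$, put $\beta=2^{-j}$ and $\alpha=2^j/(48N)^2\le\beta$. By Lemma 11 with $\varepsilon=0$, the projections associated with all the pieces have total area at most $1/2$. In the part of $\Pi(\alpha,\beta)$ where $z>\beta/2$, the missing volume is therefore at least $\alpha\beta/4=(96N)^{-2}$. These parts are disjoint for different $j$, and there are at least $\log_2(48N)$ of them.

(d) Along a trajectory, $t(1+x_2)-x_3$ is initially non-negative and has derivative $1-u_3+tu_2\ge0$. Also, $x_1\ge t$. Thus $\Psi(s,p,y,z,w)\in\mathcal R(t_i)$ implies
$$t_i\le s,\qquad(s-t_i)(1+p)\le y.$$
For $p\ge-1/2$ and $y\le1/(4N)$, this confines $s$ to $[t_i,t_i+1/(2N)]$. At least half of this parameter region is missed, and its volume is $1/(8N)$. ∎

Part (b) matches Theorem 2(a) up to a constant. Part (d) applies to the method of [1], and to any other choice of sampling times. The rate in Theorem 2(b) therefore requires, in general, pieces that do not lie in a single reachable set.

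### B. 2-D and 3-D systems

**Proposition 1.** *For $n\in\{2,3\}$, there is a system (1) with full-dimensional boxes $X_0$ and $U$ for which every $N$-piece under-approximation $S$ satisfies $\mathfrak d(S,\mathcal T)\ge1/(32N^2)$.*

*Proof.* Take $T=1$, $\dot x_1=u_1$, and $\dot x_2=x_1+u_2$, with $X_0=[0,1]\times[-1,0]$ and $U=[1,2]\times[-1,0]$. For $n=3$, append a coordinate as above and set it to zero in the points below.

The function $a(x)=x_1^2/2-x_2$ is initially non-negative, and $\dot a=x_1(u_1-1)-u_2\ge0$. It is 4-Lipschitz on $\{0\le x_1\le3\}$, which contains the tube.

Let $\varepsilon=\mathfrak d(S,\mathcal T)$. Among the $N+1$ reachable points $(t,t^2/2)$ with $t=i/N$, two are within $\varepsilon$ of the same piece. Their midpoint $\bar x$ is then within $\varepsilon$ of $\mathcal T$. Hence $-4\varepsilon\le a(\bar x)\le-1/(8N^2)$. ∎

**Remark 1 (Assumption on the initial set).** Assumption 2 cannot be dropped from Theorem 3. The system $\dot x_1=1$, $\dot x_2=0$, $\dot x_3=x_2$, with $X_0=\{0\}\times[0,1]\times\{0\}$ and $T=1$, sweeps the saddle $x_3=x_1x_2$ over the unit square. Its convex subsets are points and segments. The $\varepsilon$-neighborhood of each projects onto a set of area $O(\varepsilon)$ in that square, so $\Omega(1/\varepsilon)$ pieces are necessary.

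## VIII. Conclusion

For LTI systems with compact convex semialgebraic data and a full-dimensional initial set, the optimal worst-case exponent for under-approximating tubes by unions of convex sets in the Hausdorff distance is two for $n\in\{2,3\}$ and one for $n\ge4$. For $n=3$, the exponent two is established up to an arbitrarily small loss. For $n\ge4$, disregarding boundary area $\delta$ gives the worst-case piece count $\Theta(1/\sqrt{\varepsilon(\varepsilon+\delta)})$ for small $\varepsilon$ and $\delta$. Direction-dependent sampling times also give almost second-order convergence in volume in every dimension.

Several questions remain. Our upper and lower volume bounds differ by a factor $\log^2N$. We do not know whether the factor $N^\eta$ is needed when $n=3$, or whether the upper bounds hold without semialgebraicity. Finally, Theorem 3 is an existence result, and an efficient algorithm attaining its rate is still to be found.

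## Appendix

*Proof of Lemma 8.* By Lemma 2(b), the domain splits into $O(1)$ intervals inside which $\psi$ is $C^2$ and both $\psi$ and $\psi'$ are monotone. Cut these where $|\psi'|$ crosses $1,2,4,\dots$. We obtain $O(\log\Lambda)$ intervals. On each, there is $v\ge1$ such that $|\psi'|\le v$ and, since $\psi$ is bounded and monotone, the length is $O(1/v)$.

Cut each such interval into $k$ equal parts, and also cut it where $|\psi'|$ crosses a multiple of $v/k$. On each of the resulting $O(k)$ parts, the length times the oscillation of $\psi'$ is $O(k^{-2})$. This product bounds the distance to the chord, also on subintervals. Taking $k$ of order $\mu^{-1/2}$ completes the proof. ∎

For a needle $Q$, let $\phi\colon[-1,1]^2\to Q$ be the affine bijection given by
$$x_1=a+L(z_1+1)/2,\qquad x_2=l(x_1)+\lambda z_2.$$
Set
$$f=\lambda^{-1}(G-\alpha)\circ\phi,\qquad\hat\tau=\tau\circ\phi.$$
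Then $|f|\le C_0$. These functions belong to fixed definable families, parametrized by the coefficients of $\phi$ and $\alpha$.

If $\operatorname{diam}Q\le D$, then $G\circ\phi$ is $O(1)$-Lipschitz. So is the affine function $\alpha\circ\phi$, because it is within $C_0\lambda$ of $G\circ\phi$ on the square. Therefore $f$ is $O(1/\lambda)$-Lipschitz.

*Proof of Lemma 9.* Put $k_0=\lceil1/\eta\rceil$. Using Lemma 2(a), choose $Z\subseteq[-1,1]^2$ outside which $f$ and $\hat\tau$ are $C^3$ and the functions
$$\partial_j^2f,\qquad\partial_j^3f,\qquad\partial_j^2\hat\tau,\qquad|\partial_j\hat\tau|-\kappa^k\qquad(j=1,2,\ \ 0\le k\le k_0)$$
have locally constant signs. With $\kappa$ as an additional parameter, $Z$ belongs to a fixed definable family. In this proof, distances in the square refer to the maximum norm.

*Step 1: points farther than $\kappa$ from $Z$.* Cover these points by $O(\kappa^{-6})$ closed squares of radius $\kappa^3$, each centered at such a point. Fix one square $B$, and let $W(s)$ be the concentric square of radius $s$. All the signs above are constant on $W(\kappa)$. Applying Lemma 1 along coordinate lines gives
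$$|\partial_jf|,\ |\partial_j\hat\tau|\le C/\kappa\ \text{ on }W(\kappa/2),\qquad|\partial_j^2f|\le C/\kappa^2\ \text{ on }W(\kappa/4).\tag{12}$$

Suppose first that $|\partial_j\hat\tau|\le\kappa^{k_0}\le\varepsilon$ on $W(\kappa)$ for both $j$. Then $\hat\tau$ varies by $O(\varepsilon)$ on $B$. By (4), a single reachable set has gap $O(\varepsilon)$ on $\phi(B)\cap F$.

Otherwise, let $k$ be the least index such that $|\partial_j\hat\tau|>\kappa^k$ on $W(\kappa)$ for some $j$, and put $\beta=\kappa^k$. There is a signed coordinate vector $\hat e$ with $\partial_{\hat e}\hat\tau>\beta$ on $W(\kappa)$. Both partial derivatives of $\hat\tau$ are $O(\beta/\kappa)$ on $B$. This follows from the minimality of $k$ if $k\ge1$, and from (12) if $k=0$. Hence the interval $J=\hat\tau(B)$ has length $O(\beta\kappa^2)$.

For $z\in B$, apply Lemma 5 at $x=\phi(z)$ with this interval $J$ and with
$$e=(\mathrm D\phi)\hat e,\qquad r=\kappa/8,\qquad q=\partial_{\hat e}(G\circ\phi)(z),\qquad M=C\lambda/\kappa^2,\qquad\sigma=\beta/(2M).$$
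For small $\varepsilon$, the segment $z+[-r,r]\hat e$ lies in $W(\kappa/4)$, so (7) holds. The length of $J$ is then at most $\beta r$, so the condition on $\theta$ holds as well.

By (12), $q$ varies by $O(\lambda/\kappa)$ as $z$ ranges over $B$. Thus $\tau(x)-\sigma q$ varies by $O(\beta\kappa)$. Since $\lambda>\varepsilon$, a grid of $O(\sqrt{\lambda/\varepsilon})$ values of $c$ provides, for every $z\in B$, a value with $|d|\le\beta\kappa\sqrt{\varepsilon/\lambda}$. The resulting gap is at most
$$\frac{d^2}{2\sigma\beta}=\frac{Md^2}{\beta^2}=O(\varepsilon).$$
Summing over the squares $B$ gives the stated number of pieces.

*Step 2: points within $\kappa$ of $Z$.* By Lemma 2(b),(c), $Z$ splits into $O(1)$ subsets of vertical lines and graphs of monotone, convex or concave, $C^2$ functions. Cut each graph where the absolute value of its slope crosses a power of two in $[1,1/\kappa]$. Since the graphs lie in $[-1,1]^2$, each of the resulting $O(\log(1/\varepsilon))$ parts is of one of two types:

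1. its projection on the first axis is a point or an interval of length at most $4\kappa$;
2. it is the graph of a $v$-Lipschitz function $\zeta$ on an interval of length at most $4/v$, where $1\le v\le1/\kappa$.

For either type, let $H$ be the closed $\kappa$-neighborhood of the projection in $[-1,1]$.

For a part of the first type, take the needle $\phi(H\times[-1,1])$. It has half-width $\lambda$ and area at most $3\kappa\operatorname{area}Q$. It contains the images of all points of the square within $\kappa$ of that part.

For a part of the second type, extend $\zeta$ continuously by constants to $H$, and put $\mu=v\kappa\in[\kappa,1]$. Every point of the square within $\kappa$ of the graph satisfies $z_1\in H$ and $|z_2-\zeta(z_1)|\le2\mu$.

The functions $\zeta$ and $\psi(z_1)=f(z_1,\zeta(z_1))$ are uniformly bounded and belong to fixed definable families. Their Lipschitz constants are $O(1/(\kappa\varepsilon))$. Apply Lemma 8 to both and take the common refinement. This cuts $H$ into $O(\mu^{-1/2}\log(1/\varepsilon))$ intervals $H_i$ on which both functions are within $\mu$ of their chords $\zeta_i$ and $\psi_i$. Define
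$$Q_i=\phi\bigl(\{z\mid z_1\in H_i,\ |z_2-\zeta_i(z_1)|\le3\mu\}\bigr),$$
where $\phi$ is extended affinely to the plane. These parallelograms cover the required points and have half-width $\lambda_i=3\mu\lambda\ge\kappa\lambda$.

For $x=\phi(z)\in Q_i$, we have $|z_2-\zeta(z_1)|\le4\mu$. Since $G$ is $(1/\rho)$-Lipschitz,
$$|G(x)-\alpha(x_1)-\lambda\psi_i(z_1)|\le(4/\rho+1)\mu\lambda\le C_0\lambda_i.$$
As $z_1$ is an affine function of $x_1$, each $Q_i$ is a needle. Moreover,
$$\frac{\operatorname{area}Q_i}{\operatorname{area}Q}\le\frac{6\mu\,(4/v+2\kappa)}4\le9\kappa.$$
The inclusion $Q_i\subseteq\phi([-1,1]\times[-4,4])$ gives the diameter bound.

Finally, each part of $Z$ contributes $O(\log(1/\varepsilon)\sqrt\lambda)$ to $\sum_i\sqrt{\lambda_i}$. Summing over the $O(\log(1/\varepsilon))$ parts completes the proof. ∎

*Proof of Lemma 10.* Consider a diagonal of $Q$ joining a lowest vertex to the opposite, highest vertex. Every point of $Q$ is within $2\lambda$ of this diagonal vertically, and within $L$ of it horizontally. Since $Q$ is terminal, it lies within $2\varepsilon$ of the diagonal.

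Apply Lemma 8 to $f$ along the corresponding diagonal of the square, with $\mu=\min\{1,\varepsilon/\lambda\}$. This cuts the diagonal of $Q$ into
$$O\bigl(\max\{1,\sqrt{\lambda/\varepsilon}\}\log(1/\varepsilon)\bigr)=O\bigl(\kappa^{-1}\sqrt{\lambda/\varepsilon}\bigr)$$
segments, where we used $\lambda\ge\kappa\varepsilon$. On each segment, $G$ is within $\varepsilon$ of its chord.

The chord has slope at most $1/\rho$. Extend it to the plane by orthogonal projection onto the line of the segment, and add $(1+4/\rho)\varepsilon$. On the closed $2\varepsilon$-neighborhood $Y$ of the segment, the resulting affine function $\ell$ satisfies $G\le\ell\le G+C\varepsilon$. The corresponding sets (9) form the required family. ∎
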